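# Revising a First-Order Theory by a Single Antecedent Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theory revision system repairs a faulty Horn theory so that it agrees with labeled queries, and one of its standard moves is to add an antecedent to a rule. Greiner proved that finding the best such repair is NP-hard, and that half of the best accuracy is easy to obtain. This paper shows how much further the lower bound goes for first-order theories and ground atomic queries.

We first exhibit a fixed non-recursive theory with function symbols, consisting of five facts and one rule. Given two labeled queries, it is undecidable whether adding one antecedent without new variables makes this theory perfect. Even local optimality under such moves therefore cannot be tested.

We then allow any number of antecedents, with new variables. Revision remains undecidable for another fixed non-recursive theory, although ground entailment is decidable for all of its revisions. Hence no algorithm, however slow, improves on the factor 2. For a fixed recursive theory the task is $\Sigma^0_2$-complete, so an oracle for derivations does not solve it. Without function symbols, but with unbounded arity, it is coN2EXPTIME-complete, and a perfect revision can need doubly exponentially many antecedents.

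**Keywords:** theory revision, inductive logic programming, undecidability, Datalog

## 1 Introduction

A rule-based system that draws a false conclusion can be repaired by discarding a rule, or by narrowing a rule with a further antecedent. A theory revision system chooses among such repairs by consulting queries whose correct answers are known.

Greiner [Gre99] analysed this task and obtained the same computational bounds for both kinds of repair. Each is NP-hard, even given an oracle for derivations, and each admits a simple algorithm that attains half of the best accuracy. He also observed that exhaustive search succeeds when a good theory lies close to the initial one, and recommended hill-climbing otherwise. For predicate calculus, however, he gave no matching upper bound. His sample-complexity analysis suggests a reason for concern: its Observation 2 uses single antecedents of exponential size.

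This leaves three questions. How hard is it to choose antecedents? Can we at least take one hill-climbing step? And can more computation improve the factor 2?

Section 2 fixes the framework. It notes that Greiner's other unbounded transformation families give problems in NP, relative to the derivation oracle, so their lower bounds cannot be raised in this sense. Section 3 shows that adding antecedents is undecidable. Its main result needs only one antecedent, no new variables and no recursion. The same section shows that the factor 2 is optimal among all algorithms, and that the derivation oracle does not restore decidability. Section 4 determines the exact complexity of the function-free case. Table 1 lists the results, and the appendix contains the proofs.

| Initial theory | New variables | Is there a perfect revision? | Result |
|---|---|---|---|
| fixed, non-recursive, with function symbols | forbidden | undecidable, even for one antecedent | Theorem 1 |
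| fixed, non-recursive, unary function symbols | allowed | $\Sigma^0_1$-complete | Theorem 2 |
| fixed, recursive, with function symbols | either | $\Sigma^0_2$-complete | Theorem 3 |
| given as input, function-free, unbounded arity | allowed | coN2EXPTIME-complete | Theorem 4 |

*Table 1: Revision by adding antecedents, with or without rule deletion. Each lower bound uses two ground queries.*

**Related Results:** The **consistency problem** of inductive logic programming asks for a new clause that fits given examples. Kietz [Kie93] proved NP- and PSPACE-hardness for restricted clauses. Gottlob, Leone and Scarcello [GLS99] proved $\Sigma^p_2$-completeness for function-free clauses of bounded length. Clauses without new variables are called *constrained*, and are among the standard learnable classes in the function-free, bounded-arity case [DMR93]. Plotkin [Plo71] proved a general hypothesis-formation problem with function symbols unsolvable, and our proofs use a variant of his anti-unification. **Theory patching** [AK98] is a related repair task, whose first-order version may introduce new predicates.

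The closest known bounds for our function-free problem concern **fitting conjunctive queries** to explicit databases. That problem is coNEXPTIME-complete, and the smallest solution can have exponential size [Wil10, CD15, CDFL23]; see [HJLR25] for dependencies. Theorem 4 lies one exponential higher in both respects. It borrows from [Wil10, CD15] the representation of a grid as a product of two-element structures. Fitting is also known to become undecidable under some description-logic ontologies [FJL+19], a result close in spirit to Theorem 2. In these fitting problems the background knowledge cannot change. A reviser may alter every clause, including those a reduction relies on, and our proofs must allow for that.

Theorem 1 draws on **unification theory**. Comparing a computation with a shifted copy of itself is the "shifted pairing" technique from rigid E-unification [Pla95, GV99]. Recording a sequence of rewriting steps inside an unknown term comes from second-order unification [Gol81, LV00]. There, one equation can compare the values of an unknown under different arguments. Here, each example evaluates the whole antecedent under a single substitution, and the equations must respect this restriction.

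## 2 Framework

A *theory* is a finite set of definite clauses, without built-in equality or negation. Facts may contain variables. As in [Gre99], a fact counts as a rule with an empty body, so it can be deleted or can receive antecedents.

All queries are ground atoms. A theory $T$ answers Yes exactly on its least Herbrand model $\mathcal M(T)$. It is *non-recursive* if its predicate dependency graph is acyclic, and in that case its answers are computable.

A *sample* is a finite list of labeled queries. The *error* of a theory is the fraction that it answers incorrectly, and its *accuracy* is the remaining fraction. A theory with no error is *perfect*. A *two-query sample* has one query labeled Yes and one labeled No. On such a sample, every imperfect theory has accuracy at most $1/2$.

Let $\Upsilon^{+A}[T]$ be the set of theories obtained by adding finitely many antecedents to rules of $T$. The set $\Upsilon^{-R,+A}[T]$ also permits deleting rules. An added antecedent may be any atom over the predicate, function and constant symbols of the theory and sample. It is *constrained* if all of its variables already occur in its rule. The subscript $c$, as in $\Upsilon_c^{+A}$, permits only constrained antecedents.

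The problem $\mathrm{ThRev}[\Upsilon]$ takes $T$, a sample and a rational $p$. It asks whether some member of $\Upsilon[T]$ has error at most $p$.

Greiner studies five other unbounded families: deleting rules ($\Upsilon^{-R}$), deleting antecedents ($\Upsilon^{-A}$), adding rules ($\Upsilon^{+R}$), the last two together ($\Upsilon^{+R,-A}$), and all transformations ($\Upsilon^\infty$).

**Observation 1** *For each of these five families, ThRev with ground atomic queries is in NP relative to an oracle for ground entailment.*

## 3 Theories with Function Symbols

### 3.1 A Single Antecedent

Our first theory has the following form. Here $\vec Z$ is a fixed tuple of variables, and $\vec t_1,\dots,\vec t_4$ are fixed tuples of terms whose only variable is $N$.

$$
T_1=\left\{\begin{array}{l}
p(\mathit{one},\ X,\ X,\ U,\ V).\\
p(\mathit{two}(N),\ [c(\mathit{start},N,0)\mid Y],\ Y,\ U,\ V).\\
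p(\mathit{three},\ X,\ Y,\ U,\ U).\\
p(\mathit{four},\ X,\ Y,\ U,\ k(g(X,Y),U)).\\
q(\vec Z).\\
\mathit{goal}(N)\ \text{:-}\ q(\vec t_1),\ q(\vec t_2),\ q(\vec t_3),\ q(\vec t_4).
\end{array}\right. \tag{1}
$$

Write $\underline m$ for the numeral $f^m(0)$, and let
$$S_m=\{\langle \mathit{goal}(\underline m);\text{Yes}\rangle,\ \langle q(0,\dots,0);\text{No}\rangle\}.$$
The theory $T_1$ entails both queries, so its error is $1/2$.

**Theorem 1** *The tuples in Equation 1 can be chosen so that the following holds for a $\Sigma^0_1$-complete set $\mathrm{Halt}$.*

*(a) If $m\in\mathrm{Halt}$, then adding one constrained antecedent to $T_1$ gives a non-recursive theory that is perfect on $S_m$.*

*(b) If $m\notin\mathrm{Halt}$, then no theory in $\Upsilon_c^{-R,+A}[T_1]$ is perfect on $S_m$.*

The useful antecedent is a $p$-atom added to the fact for $q$. Each of the four calls to $q$ instantiates it differently, and matches it against a different fact. The last two matches force its second and third arguments to have the form of lists of machine moves. The first two force those moves to form a halting computation.

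**Corollary 1.1** *Suppose one step either deletes a rule or adds a constrained antecedent. It is undecidable, given $m$, whether some step lowers the error of $T_1$ on $S_m$. This remains true if only steps to non-recursive theories are permitted. When an improving antecedent exists, no computable function of $m$ bounds the size of the smallest one that keeps the theory non-recursive.*

Greiner measures a revision either by the number of symbols changed or, in his Corollary 4.1, by the number of transformations. His argument for exhaustive search uses the first measure. For constrained first-order antecedents it cannot be extended to the second, even at distance one.

### 3.2 New Variables and Approximation

New variables defeat the construction of Theorem 1, but a different construction applies.

**Theorem 2** *There is a non-recursive theory $T_2$, consisting of facts and one rule and using only constants and unary function symbols, with these properties.*

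*(a) One algorithm decides ground entailment for all theories in $\Upsilon^{-R,+A}[T_2]$.*

*(b) For each $\Upsilon\in\{\Upsilon^{+A},\Upsilon^{-R,+A}\}$, it is $\Sigma^0_1$-complete to decide whether a two-query sample has a perfect theory in $\Upsilon[T_2]$.*

Theorem 8 of [Gre99] obtains half of the optimal accuracy by returning the better of two theories: the initial one, and one that entails nothing. Additional time cannot improve this guarantee.

**Corollary 2.1** *Fix either family $\Upsilon$ of Theorem 2. Suppose an algorithm halts on every two-query sample and returns a member of $\Upsilon[T_2]$. Then on some sample that admits a perfect revision, its output has accuracy at most $1/2$.*

Otherwise we could test its output using part (a), and so decide the problem in part (b).

### 3.3 An Oracle for Derivations

The problems above are no harder than general ground entailment, which is $\Sigma^0_1$-complete. With recursion, revision is strictly harder.

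**Theorem 3** *For each $\Upsilon\in\{\Upsilon^{+A},\Upsilon^{-R,+A},\Upsilon_c^{+A},\Upsilon_c^{-R,+A}\}$, the problem $\mathrm{ThRev}[\Upsilon]$ with ground atomic queries is $\Sigma^0_2$-complete. Hardness holds for a fixed recursive theory, two-query samples and $p=0$. One constrained antecedent suffices in every positive instance of the reduction.*

The difficulty is to prevent the reviser from cutting a computation short by narrowing the rules that perform it. Two artificial uses of each such rule turn out to protect all of its infinitely many instances.

## 4 Function-Free Theories

Let N2EXPTIME denote nondeterministic time $2^{2^{n^{O(1)}}}$.

**Theorem 4** *Consider function-free theories of unbounded arity, ground atomic queries, and $\Upsilon\in\{\Upsilon^{+A},\Upsilon^{-R,+A}\}$.*

*(a) $\mathrm{ThRev}[\Upsilon]$ is in coN2EXPTIME, and some optimal revision has at most doubly exponential size.*

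*(b) It is coN2EXPTIME-hard, even for non-recursive initial theories, two-query samples and $p=0$.*

*(c) There are such instances, of size polynomial in $n$, that admit a perfect revision, but on which every revision with accuracy above $1/2$ adds at least $2^{2^n}$ antecedents.*

The lower bound exploits the order of derivation. The atoms that describe a tiling problem become available only after one rule has fired exponentially many times. Antecedents added to that rule must therefore hold without those atoms. The perfect revisions that we construct here are recursive, although the initial theories are not.

**Asymmetry:** Function-free entailment is in EXPTIME [DEGV01], so Observation 1 places rule deletion in EXPTIME. By the time hierarchy theorem, the problem of Theorem 4 is not in EXPTIME. The two ways of specializing a theory thus differ in complexity unconditionally.

## 5 Conclusion

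For first-order theories with ground queries, adding antecedents is much harder than deleting rules. The factor-2 guarantee for accuracy is the best that any algorithm can give. Hill-climbing does not in itself avoid the difficulty, since the existence of one improving constrained antecedent is undecidable. These results give a reason for the usual practice of limiting term depth and the number of new variables. They do not apply once both are bounded, nor to propositional theories.

## A Proofs

The *rank* of an atom in a least model is the round of forward chaining in which it first appears. Each such atom $A$ has a *support*: a rule $H\text{ :- }\beta$ and a ground substitution $\theta$ such that $H\theta=A$ and every atom of $\beta\theta$ has smaller rank. Throughout, $T'$ denotes a revision and $\mathcal M'=\mathcal M(T')$. If $T'\in\Upsilon^{-R,+A}[T]$, then $\mathcal M'\subseteq\mathcal M(T)$.

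A tuple of ground terms is a *clash* if its members do not all have the same outermost symbol. A *merge* $\mu$ maps $r$-tuples of ground terms to terms. Its values on clashes may be chosen freely. On any other tuple it keeps the common outermost symbol and merges corresponding arguments. It acts in the same way on atoms with a common predicate. Structural induction shows that, for any atom $A$ and ground substitutions $\theta_1,\dots,\theta_r$,
$$\mu(A\theta_1,\dots,A\theta_r)=A\theta,\qquad\text{where } Y\theta=\mu(Y\theta_1,\dots,Y\theta_r). \tag{2}$$

**Observation 1** *(The other families.)*

**Proof:** For $\Upsilon^{-R}$ and $\Upsilon^{-A}$, guess the deletions and evaluate the sample.

For $\Upsilon^{+R}$ and $\Upsilon^{+R,-A}$, let $P$ be the set of Yes-labeled queries entailed by a revision $T'$. Then $P\subseteq\mathcal M(T\cup P)\subseteq\mathcal M'$, so $T\cup P$ has no greater error than $T'$. It therefore suffices to guess $P$.

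For $\Upsilon^\infty$, replace $T$ by those queries whose majority label is Yes. □ (Observation 1)

**Theorem 1** *(A single constrained antecedent.)*

**Proof:** A two-counter machine has transitions $\iota=(s,o_1,o_2,s')$, where $s,s'$ are states and each $o_i$ is one of *inc*, *dec*, *keep* and *zero*. The operation *dec* requires a positive counter, and *zero* requires an empty one. Fix a machine for which
$$\mathrm{Halt}=\{m: (\mathit{start},m,0)\text{ leads to }(\mathit{halt},0,0)\}$$
is $\Sigma^0_1$-complete [Min67]. We write a configuration as $c(s,\underline i,\underline j)$.

*Traces.* The *letters* are the transitions, the four operations and *end*, each regarded as a constant. Every letter $\lambda$ has two readings:

| $\lambda$ | $(s,o_1,o_2,s')$ | *inc* | *dec* | *keep*, *zero* | *end* |
|---|---|---|---|---|---|
| $\mathrm{before}(\lambda)$ | $s$ | $0$ | $f(0)$ | $0$ | $[c(\mathit{halt},0,0)]$ |
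| $\mathrm{after}(\lambda)$ | $s'$ | $f(0)$ | $0$ | $0$ | $[\,]$ |

Extend both readings to terms by replacing each letter.

A *move* is a term $c(\iota,f^i(o_1),f^j(o_2))$, where $o_1,o_2$ are the operations of $\iota$ and no $f$ is applied to *zero*. The pairs of readings of moves are exactly the steps of the machine. A *trace* is a list $[t_1,\dots,t_n\mid\mathit{end}]$ of moves. Comparing entries shows that $m\in\mathrm{Halt}$ iff some trace $t$ satisfies
$$\mathrm{before}(t)=[c(\mathit{start},\underline m,0)\mid\mathrm{after}(t)]. \tag{3}$$

*Recognizing traces.* Call the letters and a new constant *move* the *plain* constants. Give each a *primed* copy. Give each letter $\lambda$ a third copy $\lambda''$, and add a constant *ok*. The *reductions* are:

- $f(o)\to o$, for $o\in\{\mathit{inc},\mathit{dec},\mathit{keep}\}$;
- $c(\iota,o_1,o_2)\to\mathit{move}$, for each transition $\iota$ with operations $o_1,o_2$;
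- $[\mathit{move}\mid\mathit{end}]\to\mathit{end}$;
- a copy of each of the above with all its constants primed;
- $g(\mathit{end},\mathit{end}')\to\mathit{ok}$ and $k(\mathit{ok},\mathit{ok})\to\mathit{ok}$.

Define the *value* of a ground term from the leaves upward. Plain constants, primed constants and *ok* are their own values. A term $F(w_1,\dots,w_j)$ has value $r$ if $F(\mathrm{val}(w_1),\dots,\mathrm{val}(w_j))\to r$ is a reduction. All other terms have value $\bot$.

Two facts follow from the list of reductions. If a term has a plain value, then so do all its subterms, and likewise for primed values. Also, a term whose leaves are all letters has value *end* iff it is a trace.

*The four calls.* The tuple $\vec Z$ consists of a variable $Z$, variables $L_\lambda,L'_\lambda$ for each letter, and a variable $W_{l\to r}$ for each reduction. Define four substitutions:

| | $\sigma_1$ | $\sigma_2$ | $\sigma_3$ | $\sigma_4$ |
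|---|---|---|---|---|
| $Z$ | *one* | $\mathit{two}(\underline m)$ | *three* | *four* |
| $L_\lambda$ | $\lambda''$ | $\mathrm{before}(\lambda)$ | $\lambda$ | $\lambda$ |
| $L'_\lambda$ | $\lambda''$ | $\mathrm{after}(\lambda)$ | $\lambda'$ | $\lambda'$ |
| $W_{l\to r}$ | $r$ | $r$ | $r$ | $l$ |

In Equation 1, take $\vec t_j=\vec Z\sigma_j$, with $N$ in place of the argument of *two*.

Let $x,y,u,v$ be terms with variables from $\vec Z$. The four atoms $p(Z,x,y,u,v)\sigma_j$ all lie in $\mathcal M(T_1)$ iff
$$
\begin{array}{llll}
\text{(E1)}& x\sigma_1=y\sigma_1, &\quad\text{(E2)}& x\sigma_2=[c(\mathit{start},\underline m,0)\mid y\sigma_2],\\
\text{(E3)}& v\sigma_3=u\sigma_3, &\quad\text{(E4)}& v\sigma_4=k(g(x,y),u)\sigma_4 .
\end{array}
$$

**Claim:** *These equations have a solution iff $m\in\mathrm{Halt}$.*

⟸: Take a trace satisfying Equation 3. Obtain $x$ by replacing each letter $\lambda$ with $L_\lambda$, and $y$ by replacing it with $L'_\lambda$. Then (E1) and (E2) hold.

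The term $a_0=g(x,y)\sigma_4$ has value *ok*. So there is a sequence $a_0\to a_1\to\dots\to a_n=\mathit{ok}$ in which each step applies one reduction to one subterm. Obtain $b_i$ from $a_{i-1}$ by replacing that subterm with the variable of the reduction. Thus $b_i\sigma_4=a_{i-1}$ and $b_i\sigma_3=a_i$. Let $W$ be the variable of $k(\mathit{ok},\mathit{ok})\to\mathit{ok}$, and put
$$u=k(a_1,k(a_2,\dots k(a_n,\mathit{ok})\dots)),\qquad v=k(b_1,k(b_2,\dots k(b_n,W)\dots)).$$
Then $v\sigma_3=u$. Since $a_n=\mathit{ok}$, we also have $v\sigma_4=k(a_0,u)$. This gives (E3) and (E4).

⟹: Every variable has the same value under $\sigma_3$ and $\sigma_4$, and hence so does every term. Define a count on ground terms by
$$\mathrm{bad}(k(w_1,w_2))=\mathrm{bad}(w_2)+\begin{cases}0&\text{if }\mathrm{val}(w_1)=\mathit{ok},\\1&\text{otherwise,}\end{cases}$$
and let $\mathrm{bad}(w)=0$ when the outermost symbol of $w$ is not $k$. Every variable has count 0 under both $\sigma_3$ and $\sigma_4$. By induction, $\mathrm{bad}(w\sigma_3)=\mathrm{bad}(w\sigma_4)$ for every term $w$. Using (E4) and (E3),
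$$\mathrm{bad}(k(g(x,y),u)\sigma_4)=\mathrm{bad}(v\sigma_4)=\mathrm{bad}(v\sigma_3)=\mathrm{bad}(u\sigma_3)=\mathrm{bad}(u\sigma_4).$$
So $g(x,y)\sigma_4$ has value *ok*. It follows that $x\sigma_3$ has value *end* and $y\sigma_3$ has value $\mathit{end}'$.

Consequently $\sigma_3$ turns every leaf of $x$, whether a variable or a constant, into a plain constant. It turns every leaf of $y$ into a primed constant. On these leaves, $\sigma_1$ differs from $\sigma_3$ only in sending $L_\lambda$ and $L'_\lambda$ to $\lambda''$. Thus $x\sigma_1$ contains no primed constant, and $y\sigma_1$ contains no plain one. By (E1), all their leaves have the form $\lambda''$.

Every leaf of $x$ is therefore some $L_\lambda$, and $y$ is $x$ with each $L_\lambda$ replaced by $L'_\lambda$. The term $x\sigma_3$ has only letters as leaves and has value *end*, so it is a trace. For this trace, (E2) is Equation 3. This proves the claim.

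**(a):** Take a solution and add $p(Z,x,y,u,v)$ to the fact $q(\vec Z)$. The result is non-recursive. All four calls made by $\mathit{goal}(\underline m)$ succeed. The query $q(0,\dots,0)$ fails, because no $p$-fact matches the first argument $0$.

**(b):** Let $m\notin\mathrm{Halt}$ and $T'\in\Upsilon_c^{-R,+A}[T_1]$. We prove the following statement:

> If $A$ is an atom with variables from $\vec Z$, and $A\sigma_j\in\mathcal M'$ for $j=1,\dots,4$, then every ground instance of $A$ is in $\mathcal M'$.

Taking $A=q(\vec Z)$ then shows that if $T'$ entails $\mathit{goal}(\underline m)$, it also entails $q(0,\dots,0)$.

We use induction on the rank of $A\sigma_1$. First, the four atoms $A\sigma_j$ are supported by the same rule. This is immediate for $q$ and *goal*, which have one rule each. For $p$, consider the first argument of $A$.

- It is not $Z$, since the remaining arguments would then solve (E1)–(E4).
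- It is not another variable, since $A\sigma_3$ would then match no head.
- It therefore has a fixed outermost symbol, which determines the rule.

Let this rule be $H\text{ :- }\beta$, with supporting substitutions $\theta_1,\dots,\theta_4$. All variables of $\beta$ occur in $H$, because the revision is constrained.

The tuples $(Y\sigma_1,\dots,Y\sigma_4)$, for $Y$ in $\vec Z$, are distinct clashes. Let $\mu$ be the merge that sends each of them to its variable $Y$, and sends all other clashes to $0$. Applying Equation 2 twice gives
$$A=\mu(A\sigma_1,\dots,A\sigma_4)=\mu(H\theta_1,\dots,H\theta_4)=H\theta,$$
where $\theta$ maps variables to terms over $\vec Z$.

Since $H\theta\sigma_j=H\theta_j$, the substitutions $\theta\sigma_j$ and $\theta_j$ agree on the variables of the rule. So $\beta\theta\sigma_j\subseteq\mathcal M'$ for every $j$, and for $j=1$ these atoms have smaller rank than $A\sigma_1$. By induction, every ground instance of every atom of $\beta\theta$ is in $\mathcal M'$. The same then holds for $H\theta=A$. □ (Theorem 1)

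**Corollary 1.1** *(Local optimality.)*

**Proof:** A step lowers the error iff it yields a perfect theory, so Theorem 1 gives the first two assertions. A computable size bound would let us decide Halt by testing finitely many non-recursive theories. □ (Corollary 1.1)

Theorems 2 and 4 use tilings. A *tiling system* consists of a finite set $\Theta$ of tiles, relations $R_0,R_1\subseteq\Theta^2$, and distinct tiles $a,b$. Let $\mathbf e_0=(1,0)$ and $\mathbf e_1=(0,1)$. A *tiling* of a region of $\mathbb N^2$ is a map $\tau$ from the region to $\Theta$ with $(\tau(z),\tau(z+\mathbf e_d))\in R_d$ whenever both cells are in the region. The next lemma is a form of the standard encoding of machines by tiles [vEB97].

**Lemma 1** *(a) For some fixed system, the set of $m\ge1$ for which $\mathbb N^2$ has no tiling with $\tau(0,0)=a$ and $\tau(m,0)=b$ is $\Sigma^0_1$-complete.*

*(b) Given a system and $n$ in unary, let $N=2^{2^n}$. It is N2EXPTIME-hard to decide whether $[0,N)^2$ has a tiling with $\tau(0,0)=a$ and $\tau(N-1,N-1)=b$.*

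**Proof:** Take a Turing machine with end markers $\triangleright,\triangleleft$ that it neither erases nor writes elsewhere. It never moves left from $\triangleright$ and has no transition on $\triangleleft$. Tiles are tuples of colours (west, south, north, east), and adjacent colours must agree. Use the following tiles.

- $(\cdot,\gamma,\gamma,\cdot)$ for each tape symbol $\gamma$.
- $(\cdot,s\gamma,\gamma',s'_{R})$ or $(s'_{L},s\gamma,\gamma',\cdot)$ for each transition from $(s,\gamma)$ to $(s',\gamma')$ that moves right or left, respectively.
- $(s_R,\gamma,s\gamma,\cdot)$ for $\gamma\notin\{\triangleright,\triangleleft\}$, and $(\cdot,\gamma,s\gamma,s_L)$ for $\gamma\ne\triangleleft$.

Suppose the north colours of a row spell a configuration that begins with $\triangleright$ and, if finite, ends with $\triangleleft$. Then the rows that fit above it spell exactly those successor configurations whose head is not on $\triangleleft$. The tiles for the bottom row have a new south colour $\#$, so they occur in no other row. We write $\square$ for the blank.

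(a): Add $a=(\cdot,\#,\triangleright,\alpha)$, $(\alpha,\#,\square,\alpha)$, $b=(\alpha,\#,s_0\square,\omega)$ and $(\omega,\#,\square,\omega)$. A tiling exists iff the machine runs forever when started on cell $m$ of a blank tape. Choose a deterministic machine that measures $m$ and then runs a universal machine on it.

(b): Take a machine for an N2EXPTIME language. Modify it to get stuck when it rejects and to shuttle between two cells forever when it accepts. For a nonempty input $w$, choose $n$ polynomial in $|w|$ so that $N$ exceeds the running time plus $|w|+4$.

Add a chain of bottom tiles, starting with $a$ and linked by new colours, that spells $\triangleright w$ with the initial head and ends in the east colour $\omega$. Add $(\omega,\#,\square,\omega)$ and $(\omega,\#,\triangleleft,\omega')$, where $\omega'$ is no tile's west colour. Let $b=(\cdot,\triangleleft,\triangleleft,\cdot)$. Placing $b$ in the top corner forces $\triangleleft$ down the whole last column. A tiling therefore exists iff the machine has a run of $N-1$ steps that avoids $\triangleleft$, which holds iff it accepts $w$. □ (Lemma 1)

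**Theorem 2** *(New variables, with decidable entailment.)*

**Proof:** Take the system of Lemma 1(a), and regard its tiles as constants. Let $G$ consist of $o(a)$, the atoms $h(t,t')$ for $(t,t')\in R_0$, and the atoms $v(t,t')$ for $(t,t')\in R_1$. The theory $T_2$ contains the facts $G$ and
$$
\begin{array}{lll}
h(l(X),l(f(X))). & v(l(X),l(X)). & o(l(0)).\\
h(r(X),r(X)). & v(r(X),r(f(X))). & o(r(0)).\\
q(X). & \mathit{goal}(X)\text{ :- }q(l(X)),\ q(r(0)),\ G. &
\end{array}
$$

**(a):** The ground terms form finitely many complete ternary trees, so their monadic second-order theory is decidable [Rab69]. In any revision, the head $H_i(X)$ of rule $i$ has at most one variable. If it is ground, let $X$ be a variable not in the rule.

Introduce a set variable $P_i$ for each rule. Interpret an atom as true when it equals $H_i(x)$ for some $i$ and some $x\in P_i$. This condition is expressible by equations between terms. Let $\Phi$ say that, for every rule $i$ and every assignment to its variables and $X$ that makes its body true, the value of $X$ lies in $P_i$.

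Any sets satisfying $\Phi$ define a Herbrand model of the revision. The sets $P_i=\{x:H_i(x)\in\mathcal M'\}$ satisfy $\Phi$ and define $\mathcal M'$. So a ground atom is entailed iff it is true for all sets satisfying $\Phi$. This is a monadic second-order sentence computable from the revision and the atom.

**(b):** Membership in $\Sigma^0_1$ follows from (a). For hardness, use the sample $\{\langle\mathit{goal}(\underline m);\text{Yes}\rangle,\langle q(b);\text{No}\rangle\}$. We show that a perfect revision exists iff the tiling of Lemma 1(a) does not.

⟸: By compactness, some square $[0,n]^2$ with $n\ge m$ has no tiling with the two prescribed tiles. Take a variable $Y_{ij}$ for each cell, with $Y_{m0}=X$. To the fact $q(X)$ add $o(Y_{00})$, together with $h(Y_{ij},Y_{i+1,j})$ and $v(Y_{ij},Y_{i,j+1})$ for all edges of the square.

The assignment $Y_{ij}=l(\underline i)$ proves $q(l(\underline m))$, and $Y_{ij}=r(\underline j)$ proves $q(r(0))$. So $\mathit{goal}(\underline m)$ is entailed. Every entailed $h$-, $v$- or $o$-atom that has a tile as an argument belongs to $G$. As the square is connected, a proof of $q(b)$ would give a tiling of it with the prescribed tiles. Hence $q(b)$ is not entailed.

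⟹: Suppose the tiling $\tau$ exists, and $T'\in\Upsilon^{-R,+A}[T_2]$ entails $\mathit{goal}(\underline m)$. Then $\mathcal M'$ contains $G$, $q(l(\underline m))$ and $q(r(0))$.

Let $\|x\|$ be the number of leading $f$'s in $x$. Define a merge on clashes $(x,y)$ by the first applicable case:

1. if $x$ is a tile, return $x$;
2. if $y$ is a tile, return $y$;
3. if $\{x,y\}=\{l(x'),r(y')\}$, return $\tau(\|x'\|,\|y'\|)$;
4. otherwise return $x$.

We claim that $\mu(A,B)\in\mathcal M'$ whenever $A,B\in\mathcal M'$ have the same predicate. Use induction on the rank of $A$.

If the same rule supports both atoms, merge the supporting substitutions. By Equation 2 and induction, the resulting body lies in $\mathcal M'$, and the resulting head is $\mu(A,B)$.

Otherwise the predicate is $h$, $v$ or $o$. If $A\in G$, the merge is $A$. If only $B\in G$, it is $B$. In the remaining case, one atom is an instance of an $l$-fact and the other of an $r$-fact. Their merge has one of the forms
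$$h(\tau(i,j),\tau(i+1,j)),\qquad v(\tau(i,j),\tau(i,j+1)),\qquad o(\tau(0,0)),$$
and so belongs to $G$. This proves the claim.

Thus $\mu(q(l(\underline m)),q(r(0)))=q(b)$ is in $\mathcal M'$, and $T'$ is not perfect. □ (Theorem 2)

**Theorem 3** *(Recursive theories.)*

**Proof:** The statement that a given revision has error at most $p$ is a Boolean combination of $\Sigma^0_1$ statements. Quantifying over revisions gives membership in $\Sigma^0_2$.

For hardness, let $\varphi_e$ be the $e$-th partial computable function. The set of $e$ for which $\varphi_e$ is not total is $\Sigma^0_2$-complete [Soa87]. Enumerate $E=\{(e,j):\varphi_e(j)\text{ halts}\}$ computably and without repetition. The map from a member of $E$ to the next member is partial computable. Looping a program for this map gives a deterministic counter machine, with at least two counters, whose visits to a state $p$ have exactly the counter values $(e,j,\vec0)$ with $(e,j)\in E$. We may assume that every step changes the state.

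Represent a configuration by the atom $s(c(\underline{x_1}),\underline{x_2},\dots)$, where $s$ is its state. An increment becomes one rule. A test-and-decrement becomes two rules, whose antecedents have $0$ and $f(X)$ in the tested counter. Each such *machine rule* has the form $H\text{ :- }B$, where $H$ and $B$ have different predicates and the same nonempty set of variables. The antecedents of different machine rules do not unify.

For each machine rule, choose two substitutions $\delta,\delta'$ that replace its variables by new constants, all distinct across all choices. Let $G$ consist of the initial configuration and all atoms $H\delta,H\delta'$. The theory $T_3$ contains the machine rules, the initial configuration as a fact, all facts $B\delta,B\delta'$, and
$$
\begin{array}{ll}
p(a(0),0,\vec0). & p(a(f(X)),Y,\vec0)\text{ :- }p(a(X),Y,\vec0).\\
q(X)\text{ :- }G. & p(a(X),f(Y),\vec0)\text{ :- }p(a(X),Y,\vec0).
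\end{array}
$$
The sample is $\{\langle q(a(\underline e));\text{Yes}\rangle,\langle q(c(\underline e));\text{No}\rangle\}$. We show that a perfect revision exists iff $\varphi_e$ is not total.

⟸: Machine rules never remove a new constant. Hence $p(c(\underline e),\underline j,\vec0)\in\mathcal M(T_3)$ iff $(e,j)\in E$. If $\varphi_e(j)$ diverges, adding $p(X,\underline j,\vec0)$ to the rule for $q$ gives a perfect theory.

⟹: Suppose $\varphi_e$ is total and $T'\in\Upsilon^{-R,+A}[T_3]$ entails $q(a(\underline e))$. Then $G\subseteq\mathcal M'$, and each atom of $G$ has smaller rank than every $q$-atom.

We first show that $\mathcal M'$ is closed under each original machine rule $H\text{ :- }B$. Call an atom *$\delta$-marked* if it contains a constant introduced by this rule's $\delta$. Let $A$ have least rank among the $\delta$-marked atoms of $\mathcal M'$ other than $B\delta$. Since $H\delta$ is a candidate, $A$ exists and is not a $q$-atom. Nor is it one of the original facts.

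Its support therefore comes from an original rule with one antecedent and the same variables on both sides. The instance of that antecedent is $\delta$-marked and has smaller rank, so it is $B\delta$. Only the antecedent $B$ matches this atom.

Thus $T'$ contains a rule $H\text{ :- }B,\beta$, and some ground $\sigma$ extending $\delta$ has $\beta\sigma\subseteq\mathcal M'$. By the choice of $A$, the only $\delta$-marked atom that can occur in $\beta\sigma$ is $B\delta$. Obtain $\sigma'$ from $\delta'$ in the same way.

Now let $B\theta\in\mathcal M'$. Define a merge that sends each clash $(X\delta,X\delta')$ to $X\theta$, and every other clash to its first member. For $D\in\beta$, we have $\mu(D\sigma,D\sigma')=D\sigma$ unless $D\sigma$ is $\delta$-marked and $D\sigma'$ is $\delta'$-marked. In that case the merge is $\mu(B\delta,B\delta')=B\theta$. Either way it lies in $\mathcal M'$. By Equation 2, the revised rule derives $H\theta$.

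This proves closure. As the initial configuration is in $\mathcal M'$ and $\varphi_e$ is total, $p(c(\underline e),\underline j,\vec0)\in\mathcal M'$ for all $j$.

Let $q(X)\text{ :- }G,\gamma$ be the revised rule for $q$. The conjunction $\gamma$ has no $q$-atom, since otherwise no $q$-atom could be derived. Take a support of $q(a(\underline e))$. Apart from $q$-atoms, the only atoms of $\mathcal M(T_3)$ that contain the symbol $a$ have the form $p(a(\underline i),\underline j,\vec0)$. So each atom of $\gamma$ that contains $X$ has $X$ as its first argument and nowhere else, and its instance is some $p(a(\underline e),\underline j,\vec0)$.

Changing the value of $X$ to $c(\underline e)$ therefore keeps the whole body in $\mathcal M'$. Hence $T'$ entails $q(c(\underline e))$ and is not perfect. □ (Theorem 3)

**Theorem 4** *(Function-free theories.)*

**Proof: (a):** Let $C$ be the set of constants. A *schedule* is a sequence $(\rho_1,\theta_1),\dots,(\rho_t,\theta_t)$ of rules of $T$ and ground substitutions for their variables. We require the resulting heads $A_i$ to be distinct, and the $i$-th body to lie in $F_i=\{A_1,\dots,A_{i-1}\}$. Put $F=\{A_1,\dots,A_t\}$. Schedules have at most exponential length, so there are at most doubly exponentially many.

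A schedule determines a revision $T^*$ as follows. For a rule $\rho$, let $J=\{i:\rho_i=\rho\}$. Introduce a variable $Y_w$ for each $w\in C^J$, and extend $\theta_i$ by $Y_w\theta_i=w(i)$ for $i\in J$. Consider all atoms $D$ over $C$, the variables of $\rho$ and these new variables. Add $D$ to $\rho$ whenever $D\theta_i\in F_i$ for all $i\in J$. The theory $T^*$ has at most doubly exponential size, and $F\subseteq\mathcal M(T^*)$ by induction on $i$.

Given any $T'\in\Upsilon^{-R,+A}[T]$, list $\mathcal M'$ in order of rank, with supporting substitutions $\theta_i'$. Restricting these to the original variables gives a schedule with $F=\mathcal M'$. We check that $\mathcal M(T^*)\subseteq\mathcal M'$ for this schedule.

If $J$ is empty, then $\rho$ has received its own head as an antecedent and is a tautology. Otherwise, take the version of $\rho$ in $T'$ and replace each new variable $Y$ by $Y_w$, where $w(i)=Y\theta'_i$. Every added antecedent becomes one of those added in $T^*$. So each rule of $T^*$ follows from $T'$, and $\mathcal M(T^*)=F=\mathcal M'$. This proves the size bound.

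It also shows that the instance is positive iff some schedule has a set $F$ of error at most $p$ that is closed under its $T^*$. To certify the opposite, list all schedules whose $F$ has error at most $p$, and guess a violated ground rule of $T^*$ for each. This takes nondeterministic doubly exponential time.

**(b):** Take an instance of Lemma 1(b). The constants are the tiles together with new symbols $0,1,\bot,*_0,\dots,*_n$. Write $\vec *=(*_0,\dots,*_n)$ and $\vec X=(X_0,\dots,X_n)$.

*Coding the grid.* Identify $I=\{0,1\}^{n+1}$ with the pairs $(d,i)$, where $d\in\{0,1\}$ and $0\le i<2^n$ is written with its most significant bit first. For a cell $z=(z_0,z_1)$, let $z[d,i]$ be $a$ if bit $i$ of $z_d$ is 0, and $b$ otherwise. This is a bijection between the cells and $\{a,b\}^I$. The two prescribed corners receive the constant codes $a$ and $b$.

For $s=(d',i)$ and $k=(d,j)$, put
$$\mathrm{Step}(s,k)=\begin{cases}\{(b,a)\}&\text{if }d'=d\text{ and }i<j,\\ \{(a,b)\}&\text{if }s=k,\\ \{(a,a),(b,b)\}&\text{otherwise.}\end{cases}$$
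These relations describe binary increment. We have $(z[s],z'[s])\in\mathrm{Step}(s,(d,j))$ for all $s\in I$ iff $z'=z+\mathbf e_d$ and $j$ is the position of the lowest zero bit of $z_d$.

*The theory.* The predicate $e$ has two blocks of $n+1$ arguments, followed by two more arguments. Below, each underscore stands for the required number of distinct new variables. For $d\in\{0,1\}$, $1\le r\le n$ and $x\in\{a,b\}$, include the facts
$$
\begin{array}{l}
e(d,\_\,;\ 1-d,\_\,;\ x,x).\\
e(d,W_1,\dots,W_n;\ d,W_1,\dots,W_n;\ a,b).\\
e(d,W_1,\dots,W_{r-1},0,\_\,;\ d,W_1,\dots,W_{r-1},1,\_\,;\ b,a).\\
e(d,W_1,\dots,W_{r-1},1,\_\,;\ d,W_1,\dots,W_{r-1},0,\_\,;\ x,x).
\end{array}
$$
Call their ground instances *early*. For $s,k\in I$, the atom $e(s;k;u,v)$ is early iff $(u,v)\in\mathrm{Step}(s,k)$. In every early atom, the two blocks are either equal or hold opposite bits in some position.

Include the fact $q(\vec X)$ and, for $0\le j\le n$, the rule
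$$q_j(X_0,\dots,X_{j-1})\text{ :- }q_{j+1}(X_0,\dots,X_{j-1},0),\ q_{j+1}(X_0,\dots,X_{j-1},1),$$
where $q_{n+1}$ means $q$. Write *done* for $q_0$.

Call a ground atom *forbidden* if it has the form $e(\vec *;(d,j);u,v)$ with $(d,j)\in I$ and $(u,v)\notin R_d$. The other ground $e$-atoms are exactly the instances of polynomially many patterns. Each pattern fixes one of the following and has distinct variables elsewhere:

- position $r$ of the first block, to a constant other than $*_r$;
- one position of the second block, to a constant other than $0$ and $1$;
- the first position of the second block to $d$, and the last two arguments to a pair in $R_d$.

For each pattern $P$, with variables $Y_1,\dots,Y_t$, include
$$P\text{ :- }\mathit{done}.\qquad w_{P,t}(Y_1,\dots,Y_t)\text{ :- }P,\ \mathit{done}.$$
For $0\le j<t$, include a rule with head $w_{P,j}(Y_1,\dots,Y_j)$ whose body contains $w_{P,j+1}(Y_1,\dots,Y_j,c)$ for every constant $c$. Finally, include one rule deriving *goal* from the conjunction of all $w_{P,0}$.

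This theory is non-recursive, has polynomial size, and entails no forbidden atom. The sample is $\{\langle\mathit{goal};\text{Yes}\rangle,\langle q(\vec *);\text{No}\rangle\}$. We show that a perfect revision exists iff the tiling does not.

⟸: Take a variable $Y_z$ for each cell, except that the two prescribed corners use the constants $a$ and $b$. For each grid edge $(z,z+\mathbf e_d)$, add to $q(\vec X)$ the antecedent
$$e(\vec X;\ (d,j);\ Y_z,\ Y_{z+\mathbf e_d}),$$
where $j$ is the position of the lowest zero bit of $z_d$. For each $s\in I$, the assignment $Y_z=z[s]$ proves $q(s)$. So *done* and *goal* are entailed. A proof of $q(\vec *)$ would use no forbidden atom, and would therefore give a tiling with the prescribed corners.

⟹: Suppose $T'$ entails *goal*. The predicates *goal*, $w_{P,j}$ and $q_j$ each have a single rule, which retains its original antecedents. Hence $\mathcal M'$ contains every $e$-atom that is not forbidden. It also contains every $q(s)$ with $s\in I$, at a smaller rank than *done*.

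Let $q(\vec X)\text{ :- }\beta$ be the revised rule. Only $e$-atoms can be derived before the first $q$-atom, so $\beta$ consists of $e$-atoms. For each $s\in I$, take a supporting substitution $\sigma_s$ for $q(s)$. The atoms of $\beta\sigma_s$ precede *done*, so they are early.

Let $\tau$ be any assignment of tiles to cells that has the prescribed corners. Define $\sigma_\tau$ by sending $X_r$ to $*_r$, and each other variable $Y$ to

- the bit $c$, if $Y\sigma_s=c$ for all $s$;
- the tile $\tau(z)$, if $Y\sigma_s=z[s]$ for all $s$;
- $\bot$, otherwise.

Suppose $D\in\beta$ and $D\sigma_\tau$ is forbidden. Then the second block of $D$ takes the same value $k=(d,j)\in I$ under every $\sigma_s$. Also, position $r$ of its first block holds either $X_r$ or the constant $*_r$.

The two blocks of the early atom $D\sigma_k$ are thus $k$ with some positions starred, and $k$ itself. They hold opposite bits nowhere, so they are equal. Therefore the first block of $D$ is $\vec X$.

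The last two arguments $u,v$ of $D$ now satisfy $(u\sigma_s,v\sigma_s)\in\mathrm{Step}(s,k)$ for all $s$. They code cells $z$ and $z+\mathbf e_d$, which do not depend on $\tau$. Moreover $u\sigma_\tau=\tau(z)$ and $v\sigma_\tau=\tau(z+\mathbf e_d)$. For variables this holds by definition, and for the constants $a,b$ it holds by the corner conditions.

We have shown the following:

> (†) Each $D\in\beta$ determines at most one grid edge, and $D\sigma_\tau$ is forbidden only if $\tau$ violates the relation $R_d$ on that edge.

If $\tau$ is a tiling, then no atom of $\beta\sigma_\tau$ is forbidden. So $T'$ entails $q(\vec *)$ and is not perfect.

**(c):** Apply the construction with $\Theta=\{a,b\}$ and with both relations equal to equality. No tiling has the prescribed corners, so a perfect revision exists.

Suppose a revision entails *goal* and its $\beta$ has fewer than $2(N-1)$ atoms. The edges given by (†) cannot connect the two opposite corners. Let $\tau$ be $a$ on the component of the origin under these edges, and $b$ elsewhere. It violates none of the edges, so the revision entails $q(\vec *)$. A perfect revision therefore adds at least $2(N-1)\ge2^{2^n}$ antecedents. □ (Theorem 4)
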